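# Global deterministic switching in two-person games with costly ties

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the replicator dynamics of the two-person Rock-Scissors-Paper game, with no symmetry imposed on the payoffs. Suppose that, against every action, a win pays more than a loss and a tie pays no more than a loss. Shapley's games are of this kind. We prove that every interior trajectory then either lies on the two-dimensional stable manifold of the Nash equilibrium or converges to the heteroclinic cycle along which the players take turns in winning. The same holds in a neighbourhood of this class of games, and hence for the game of Sato, Akiyama and Farmer when both rewards for ties are close enough to $-1$. The conclusion fails when both rewards are close to $0$ and have non-zero sum. There we find interior compact invariant sets of positive entropy, and trajectories that accumulate both on the heteroclinic network and in the interior.

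*JEL classification:* C72, C73, D83
*Keywords:* replicator dynamics, Shapley game, heteroclinic cycle, global attraction, chaos

## 1 Introduction

When learning does not lead to a Nash equilibrium, one would like to know where it leads instead. The classical example is due to Shapley [16]. He found a class of $3\times3$ games, defined by inequalities between payoffs, in which fictitious play can go round a cycle of six outcomes for ever. For the replicator equations [9] these outcomes form a heteroclinic cycle $C_0$. Gaunersdorfer and Hofbauer [6] related the time averages of trajectories attracted to $C_0$ to Shapley's polygon. Biggar and Papadimitriou [3] recently showed that every cycle that is a sink of the preference graph, as Shapley's is, is asymptotically stable.

The same cycle occurs in the Rock-Scissors-Paper (RSP) game of Sato *et al.* [14, 15]. There a win pays $1$, a loss pays $-1$, and a tie pays $\epsilon_x$ to one player and $\epsilon_y$ to the other, with $\epsilon_x,\epsilon_y\in(-1,1)$. For $\epsilon_x+\epsilon_y\ne0$, simulations show a transient, possibly chaotic, followed by an approach to a heteroclinic network $\Sigma$ containing $C_0$. Aguiar and Castro [1] proposed that this network governs the long run, and that players switch deterministically along $C_0$ when ties are penalized. Olszowiec [13] corrected their local analysis, showing that not every path on $\Sigma$ is followed. He also found that $C_0$ is essentially asymptotically stable for $\epsilon_x+\epsilon_y<0$, and Garrido-da-Silva and Castro [5] computed its stability indices.

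These results on the replicator equations concern trajectories that are already near the cycle or the network. They do not say whether a typical trajectory ever gets there. The state space has dimension four and the flow preserves a volume [7], so the interior might contain periodic orbits, chaotic sets, or a recurrent set of positive measure. Global results exist for a family of three-player games with two actions each [11]. We know of none for Shapley's games, or for the RSP game with $\epsilon_x+\epsilon_y\neq 0$.

We answer the global question for every $3\times3$ game in which a win is better than a loss and a tie is no better than a loss, and for all nearby games. In these games the Nash equilibrium is the only compact invariant set in the interior. *Every* interior trajectory off its two-dimensional stable manifold converges to $C_0$ (theorem 4.4). This covers Shapley's whole class. It also covers the RSP game when $\epsilon_x$ and $\epsilon_y$ are close enough to $-1$, although $C_0$ is not asymptotically stable there.

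Some hypothesis of this kind is needed. When $\epsilon_x$ and $\epsilon_y$ are close to $0$ and have non-zero sum, of either sign, chaos is not always transient. There are compact invariant sets of positive entropy in the interior, and trajectories that neither converge to the boundary nor stay away from it (theorem 5.2). We do not claim that these have positive measure.

The main new tool is a function that has no local maximum along any non-constant trajectory. Whether it rises or falls is decided by a count of sign changes. That count comes from the theory of monotone cyclic feedback systems [12], applied to the hypercycle in [8]. Near the boundary we use the known link between the replicator equations and fictitious play [2, 3, 6, 10]. Chaos in fictitious play for related games was found by van Strien and Sparrow [17]. Our way of steering trajectories in section 5 is modelled on the blenders of Bonatti and Díaz [4].

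Section 2 fixes notation and compares the two learning processes. Section 3 rules out recurrence in the interior when ties are costly, and section 4 proves global convergence. Section 5 deals with small rewards for ties. Section 6 collects what remains open.

## 2 Preliminary results and notation

**The game.** Label the actions R, S, P of player $X$ by $0,2,4$, and the actions P, R, S of player $Y$ by $1,3,5$. Indices are taken modulo $6$. Then $m+1$ beats $m$, and $m+3$ ties with $m$.

Adding a constant to the three payoffs available against a given action does not change the dynamics. Any $3\times3$ game can therefore be written as $G=(e_m,f_m)\in\mathbb R^{12}$, where, against action $m$, the reply $m+1$ earns $e_m$, the reply $m-1$ earns $0$ and the reply $m+3$ earns $-f_m$.

Let $z_m$ be the probability of action $m$, so that $z$ belongs to a product $\Delta$ of two simplices. The replicator equations are

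$$\dot z_m=z_m\Big(P_m-\sum_{k\equiv m\ (\mathrm{mod}\ 2)}z_kP_k\Big),\qquad P_m=e_{m-1}z_{m-1}-f_{m+3}z_{m+3}.\tag{1}$$

The games with *costly ties* form the set

$$\mathcal S=\{G:\ e_m>0\text{ and }f_m\ge0\text{ for all }m\}.$$

Shapley's class is the interior of $\mathcal S$. The familiar version of his game with payoffs $0$ and $1$ is $e_m=1$, $f_m=0$. The RSP game has $e_m=2$, with $f_m=-1-\epsilon_x$ for odd $m$ and $f_m=-1-\epsilon_y$ for even $m$.

We write the vertices of $\Delta$, or *nodes*, as pairs of actions $\{i,j\}$. If all $e_m>0$, the six edges $\{m,m+1\}\to\{m+1,m+2\}$ form the heteroclinic cycle $C_0$. In the RSP game, the network $\Sigma$ is the union of all the edges of $\Delta$.

**Logarithmic coordinates.** The coordinates $w_m=\log(z_{m+2}/z_m)$ identify the interior of $\Delta$ with

$$E=\{w\in\mathbb R^6:\ w_0+w_2+w_4=w_1+w_3+w_5=0\},$$

a product of two planes, one for each player. With $a_m=e_m+f_m$, system (1) becomes

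$$\dot w_m=F_m(z):=P_{m+2}-P_m=e_{m+1}z_{m+1}+f_{m+3}z_{m+3}-a_{m-1}z_{m-1}.\tag{2}$$

This vector field is analytic and bounded.

The *gap* of action $m$ is $g_m(w)=\max\{0,w_m,-w_{m-2}\}$. It satisfies $z_m\le \exp(-g_m)$. An action with zero gap is a *leader*: it is a most probable action of its owner. The function $h=\sum_mg_m$ is positively homogeneous and comparable to $|w|$. Thus $z\to\partial\Delta$ if and only if $h\to\infty$.

**Fictitious play.** A *play* is a Lipschitz curve $W(t)$ in $E$ such that $\dot W=F(z(t))$ almost everywhere, for some measurable $z(t)\in\Delta$ supported on the leaders of $W(t)$. This is continuous-time fictitious play, written in terms of cumulative payoffs. If $k$ is the only leader of its owner, then $\dot g_m=P_k-P_m$ for $m=k\pm2$.

Given a solution $w$ of (2) and $s>0$, we call $w(st)/s$ a *rescaled solution*.

**Lemma 2.1.** *Let $G_n\to G$ and $s_n\to\infty$. Let $W^n$ be solutions for $G_n$, rescaled by $s_n$, with $W^n(0)$ bounded. Then a subsequence converges locally uniformly to a play of $G$. The same holds for a sequence of plays of $G$ with bounded initial points.*

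*Proof.* The curves are uniformly Lipschitz. Pass to a subsequence along which they converge locally uniformly to some $W$, and the corresponding mixed strategies converge weakly-$*$ in $L^\infty$ to some $z$. Since $F$ is linear, $\dot W=F(z)$. On a compact interval where $g_m(W)>0$, the probabilities of action $m$ tend uniformly to zero. Hence $z$ is supported on the leaders. $\square$

A *simple switch* is a point with exactly three leaders $i,k,j$, where $i$ and $k$ belong to the same player and $k$ earns more than $i$ against $j$. Near such a point, plays are unique and cross the *wall* $\{z_i=z_k\}$ transversally.

A *simple passage* is a compact piece of a play that begins and ends at simple switches, and has exactly two leaders except at finitely many simple switches. Nearby plays define a linear map from its first wall to its last. The next lemma is used only in section 5. A general result of this type is in [2].

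**Lemma 2.2.** *Near a simple passage of $G$, the rescaled flow of $G'$ defines a map from the first wall to the last. As $s\to\infty$ and $G'\to G$, this map converges in $C^1$ to the one defined by the plays of $G$. The trajectories and transit times converge uniformly.*

*Proof.* Where there are exactly two leaders, the rescaled field converges in $C^1$ to a constant. So it is enough to work near a simple switch.

Let $y=s^{-1}\log(z_k/z_i)$, a fixed linear function of $W$. Let $F^-$ and $F^+$ be the values of $F$, for the game $G'$, at the nodes $\{i,j\}$ and $\{k,j\}$. Since $\dot y$ depends only on the opponent's strategy, $y(F^-)=y(F^+)=:d>0$. Up to an error whose $C^1$ norm is exponentially small in $s$, the rescaled field is

$$F^-+\frac{\exp(sy)}{1+\exp(sy)}\,(F^+-F^-).$$

The diffeomorphism

$$\Psi(W)=W-\frac{\log(1+\exp(sy))}{sd}\,(F^+-F^-)$$

preserves $y$ and transforms this field into the constant $F^-$. The derivatives of $\Psi^{\pm1}$ are bounded and their second derivatives are $O(s)$. The error therefore remains exponentially small in $C^1$.

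On each hyperplane $y=\text{const}$, the map $\Psi$ is a translation. In the limit it becomes the translation by $-\max(y,0)(F^+-F^-)/d$, which straightens the plays in the same way. Hence the transition maps between these hyperplanes converge in $C^1$, and so do the transit times. $\square$

## 3 Dynamics in the interior

Throughout this section $G\in\mathcal S$.

### 3.1 The Nash equilibrium

On the actions of one player, consider the Markov chain that jumps from $k$ to $k-2$ at rate $e_k$ and to $k+2$ at rate $f_k$. By (2), the opponent's three payoffs are equal exactly when this player's strategy is stationary for the chain. The chain is irreducible, so there is exactly one such strategy, and it is positive. This gives the unique interior equilibrium $z^*$.

Put

$$r_m=z_m/z_m^*,\qquad u_m=\log(r_{m+2}/r_m),\qquad \rho_m=r_{m+2}-r_m.$$

Then $u=w-w^*$ and $\rho$ belong to $E$, and $\rho_m$ has the sign of $u_m$. Put also $\alpha_m=a_{m-1}z^*_{m-1}$ and $\beta_m=f_{m+3}z^*_{m+3}\ge0$. From $F(z^*)=0$ and the definitions,

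$$\alpha_m-\beta_m=e_{m+1}z^*_{m+1}>0,\qquad \alpha_m-\beta_{m+2}=e_{m-1}z^*_{m-1}>0.\tag{3}$$

System (2) reads

$$\dot u=L\rho,\qquad (Lv)_m=\alpha_mv_{m-1}+\beta_mv_{m+1}.\tag{4}$$

The possible values of $\rho$ span $E$, so $L$ maps $E$ into itself. If $u=L\ell$ with $\ell\in E$, then $\ell_{m-2}+\ell_m+\ell_{m+2}=0$ gives

$$D_m\ell_m=\beta_{m+1}u_{m-1}+\alpha_{m-1}u_{m+1},\qquad D_m=\alpha_{m-1}(\alpha_{m+1}-\beta_{m+1})+\beta_{m-1}\beta_{m+1}>0.\tag{5}$$

Hence $L$ is invertible on $E$. From now on $\ell=L^{-1}u$, so that

$$\dot\ell_m=\rho_m.\tag{6}$$

**Proposition 3.1.** *The equilibrium $z^*$ is hyperbolic, with two-dimensional stable and unstable manifolds.*

*Proof.* Since $\rho=u+O(|u|^2)$, the linear part of (4) is $L$. If $L$ had an eigenvalue $i\omega$ with $\omega>0$, there would be a real $v\ne0$ with $Lv+\omega^2L^{-1}v=0$. By (4) and (5), component $m$ of this equation makes $v_{m+1}$ a negative multiple of $v_{m-1}$. Applying this three times gives $v=0$, a contradiction. Changing the sign of the odd coordinates conjugates $L$ to $-L$, which gives the dimensions. $\square$

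### 3.2 Sign changes

Let $K\subset\mathbb R^6$ be the closed set of vectors in which no four coordinates, taken in cyclic order, have strictly alternating signs. These are the vectors with at most two sign changes round the cycle.

Suppose that no coordinate of $u\in E$ vanishes, and that $u_{m-1}$ and $u_{m+1}$ have the same sign $\sigma$. Then $u_{m+3}$ has sign $-\sigma$, and so

$$u\in K\iff\sigma u_m>0.\tag{7}$$

**Lemma 3.2.** *If $u(t_0)\in K$, then $u(t)\in K$ for all $t\ge t_0$.*

*Proof.* Along a solution, $\rho_m=\mu_m(t)u_m$ with $\mu_m$ continuous and positive. So $u$ solves a linear system on $\mathbb R^6$ in which $\dot u_m$ is a non-negative combination of $u_{m-1}$ and $u_{m+1}$. By Euler's method, its solution operator is a limit of products of elementary maps, each of which adds to one coordinate a non-negative multiple of a neighbouring one.

Each elementary map preserves $K$. Indeed, suppose that the image of a vector has four alternating coordinates. If the modified coordinate is among them, it has either its former sign or the sign of the neighbour that was added. In the second case that neighbour is not among the four, and can take its place. Either way, the original vector had four alternating coordinates. Since $K$ is closed, the lemma follows. $\square$

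Consider the plane with coordinates $u_{m-1},u_{m+1},u_{m+3}$. On it, $r_{m-1},r_{m+1},r_{m+3}$ are analytic functions, and $\ell_{m-2},\ell_m,\ell_{m+2}$ are linear functions with sum zero. Let $Z_m$ be the constant vector field along which $(\ell_{m-2},\ell_m,\ell_{m+2})$ changes at rate $(1,0,-1)$. Then

$$Z_{m-2}+Z_m+Z_{m+2}=0,\qquad Z_mu_{m-1}=\alpha_{m-1},\qquad Z_mu_{m+1}=-\beta_{m+1}.\tag{8}$$

Since $1/r_{m+1}=z^*_{m-1}\exp(-u_{m-1})+z^*_{m+1}+z^*_{m+3}\exp(u_{m+1})$, it follows that

$$Z_mr_{m+1}>0.\tag{9}$$

**Lemma 3.3.** *Along a non-zero solution of (4), each $u_m$ has isolated zeros.*

*Proof.* Otherwise $u_m\equiv0$, by analyticity. Then $\ell_m$ is constant by (6), so the opponent moves on a line parallel to $Z_m$. The equation $\dot u_m=0$, divided by $r_{m-1}$, is

$$\alpha_m=(\alpha_m-\beta_m)\exp(u_{m-1})+\beta_m\exp(u_{m-1}+u_{m+1}).$$

By (3) and (8), the right-hand side increases strictly along $Z_m$. So the opponent is at rest, and (6) gives $u_m=u_{m\pm2}\equiv0$. Both players are then at rest, and $u\equiv0$. $\square$

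### 3.3 A function without local maxima along trajectories

On the plane with coordinates $u_{m-1},u_{m+1},u_{m+3}$, define the one-form

$$\theta=-r_{m-1}\,d\ell_{m-2}-r_{m+1}\,d\ell_m-r_{m+3}\,d\ell_{m+2}.$$

It depends only on the parity of $m$, so there is one form for each player. By (6), the two forms cancel along every solution:

$$\theta_X(\dot u)+\theta_Y(\dot u)=-\sum_{k=0}^5r_k(r_{k+1}-r_{k-1})=0.\tag{10}$$

Neither form is closed. We make each of them exact by adding a term whose sign is controlled by (7).

Each plane is divided into six *chambers*

$$Q_m^\sigma=\{\sigma u_{m-1}\ge0,\ \sigma u_{m+1}\ge0\},$$

where $\sigma=\pm1$ and $m$ has the appropriate parity. On $Q^\sigma_m$ we use the coordinates $q=\sigma\ell_{m-2}$ and $\lambda=\sigma\ell_m$.

**Proposition 3.4.** *On each plane there is a continuous function $\Phi$, zero at the origin and positive elsewhere, which is $C^1$ on each chamber and satisfies there*

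$$d\Phi=\theta+\gamma\,d\lambda,$$

*with $\gamma>0$ in the interior of the chamber.*

*Proof.* Fix $Q=Q_m^\sigma$. We have $\theta=A\,dq+B\,d\lambda$, where

$$A=\sigma(r_{m+3}-r_{m-1}),\qquad B=\sigma(r_{m+3}-r_{m+1}).$$

Note that $A>0$ on $Q\setminus\{0\}$. Since $\partial_q=\sigma Z_m$ and $\partial_\lambda=-\sigma Z_{m-2}$, formulas (8) and (9) give

$$\partial_\lambda A-\partial_qB=Z_{m-2}r_{m-1}+Z_mr_{m+1}+Z_{m+2}r_{m+3}>0.\tag{11}$$

*The geometry of a chamber.* By (5), $\lambda\ge0$ on $Q$. Call the side $u_{m-1}=0$ the *base* of $Q$. It is the ray

$$q=-\kappa\lambda,\quad\lambda\ge0,\qquad\text{where }\kappa=\beta_{m-1}/\alpha_{m-1}\in[0,1).$$

By (8), if we start in $Q$ and decrease $q$ with $\lambda$ fixed, we stay in $Q$ until we reach the base.

The base is shared with the chamber $\tilde Q=Q_{m-2}^{-\sigma}$, whose data we mark with a tilde. Its coordinates are $\tilde q=q+\lambda$ and $\tilde\lambda=-q$. So the point of the base with parameter $\lambda$ has

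$$(\tilde q,\tilde\lambda)=((1-\kappa)\lambda,\ \kappa\lambda).\tag{12}$$

Each of the six rays between chambers is the base of exactly one chamber.

*Definition of $\Phi$.* On $Q$ we set

$$\Phi(q,\lambda)=\varphi_Q(\lambda)+\int_{-\kappa\lambda}^qA(q',\lambda)\,dq'.$$

By (12), the six formulas agree on the rays exactly when

$$\varphi_Q(\lambda)=\varphi_{\tilde Q}(\kappa\lambda)+\psi_Q(\lambda),\qquad \psi_Q(\lambda)=\int_{-\tilde\kappa\kappa\lambda}^{(1-\kappa)\lambda}\tilde A(q',\kappa\lambda)\,dq'.$$

The functions $\psi_Q$ are smooth, vanish at $0$ and are positive for $\lambda>0$. We solve these equations by iteration:

$$\varphi_Q(\lambda)=\psi_Q(\lambda)+\psi_{\tilde Q}(\kappa\lambda)+\psi_{\tilde{\tilde Q}}(\kappa\tilde\kappa\lambda)+\cdots.$$

All the numbers $\kappa$ are less than $1$, so the series converges in $C^1$ on bounded intervals. Thus $\Phi$ is continuous, is $C^1$ on each chamber, and vanishes at the origin. It is positive elsewhere: if $\lambda>0$ then $\varphi_Q(\lambda)>0$, and if $\lambda=0$ then the integral is positive.

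*The sign of $\gamma$.* Since $\partial_q\Phi=A$, we have $d\Phi=\theta+\gamma\,d\lambda$, where $\gamma=\partial_\lambda\Phi-B$ is continuous on $Q$. By (11), $\partial_q\gamma>0$. It remains to show that the value $\gamma^0_Q(\lambda)$ of $\gamma$ on the base is non-negative.

Restrict the expressions for $d\Phi$ in $Q$ and in $\tilde Q$ to their common ray. This gives $\gamma\,d\lambda=\tilde\gamma\,d\tilde\lambda$, that is, $\gamma=\kappa\tilde\gamma$. As $\tilde\gamma$ increases with $\tilde q$, we obtain

$$\gamma^0_Q(\lambda)\ge\kappa\,\gamma^0_{\tilde Q}(\kappa\lambda).$$

Iterate this inequality. The arguments stay bounded and the product of the factors $\kappa$ tends to zero. Hence $\gamma^0_Q\ge0$. $\square$

**Theorem 3.5.** *For $G\in\mathcal S$, the only non-empty compact invariant subset of the interior of $\Delta$ is $\{z^*\}$.*

*Proof.* Let $V=\Phi_X+\Phi_Y$ and take a non-zero solution $u$. By lemma 3.3, outside a discrete set of times each player is in the interior of a chamber. At such times, (10) and proposition 3.4 give

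$$\dot V=\gamma_X\dot\lambda_X+\gamma_Y\dot\lambda_Y.$$

In the chamber $Q_m^\sigma$ we have $\dot\lambda=\sigma\rho_m$, which has the sign of $\sigma u_m$. By (7), both terms are positive if $u\in K$ and both are negative if $u\notin K$.

By lemma 3.2, there is therefore $t_0\in[-\infty,\infty]$ such that $V(u(t))$ is strictly decreasing for $t<t_0$ and strictly increasing for $t>t_0$. In particular it has no local maximum. So the maximum of $V$ on a compact invariant set can be attained only at $u=0$. Since $V>V(0)$ elsewhere, the set is $\{0\}$. $\square$

## 4 Global deterministic switching

### 4.1 The plays of a game with costly ties

Let $O_m\subset E$ be the open set where the leaders are exactly $m,m+1$. Let $\Pi_m$ be the set where they are exactly $m-1,m,m+1$. The union $\Omega$ of these twelve sets is an open cone. The first lemma is essentially Shapley's [16].

**Lemma 4.1.** *Let $G\in\mathcal S$. There is $W^\circ\in O_0$ such that every play starting in $\Omega$ stays in $\Omega$ and, along some sequence of times, satisfies $h(W)\to\infty$ and $W/h(W)\to W^\circ$.*

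*Proof.* The points of $\Pi_m$ are simple switches leading into $O_m$. In $O_m$,

$$(\dot g_{m+2},\dot g_{m+3},\dot g_{m+4},\dot g_{m+5})=(-e_{m+1},\ a_m,\ f_{m+1},\ e_m).\tag{13}$$

Only $g_{m+2}$ decreases, so the play next reaches $\Pi_{m+1}$. Use $(g_{m+2},g_{m+3},g_{m+4})$ as coordinates on $\Pi_m$. The map $\Pi_m\to\Pi_{m+1}$ has matrix

$$M_m=\begin{pmatrix}a_m/e_{m+1}&1&0\\ f_{m+1}/e_{m+1}&0&1\\ e_m/e_{m+1}&0&0\end{pmatrix}.$$

All entries of $M=M_5\cdots M_0$ are positive, even if the $f_m$ vanish. Its Perron eigenvalue exceeds its upper left entry, which is at least $\prod_m a_m/e_{m+1}\ge1$. So the successive returns to $\Pi_0$ tend to infinity, and their directions tend to that of the Perron vector. Take for $W^\circ$ the midpoint of the segment in $O_0$ issuing from this vector, normalized by $h=1$. $\square$

**Lemma 4.2.** *Let $G\in\mathcal S$. A play on $[0,\infty)$ that never meets $\Omega$ tends to $0$.*

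*Proof.* The derivative of a Lipschitz function vanishes almost everywhere on its zero set. So, at almost every time, the leaders of each player have equal payoffs. We consider only such times.

If one player has three leaders, the other uses the equilibrium strategy and so also has three, whence $W=0$. We claim that when $W\ne0$ one of the following holds.

- (A) The set of leaders is invariant under $k\mapsto k+3$.
- (B) For some $m$ we have $f_m=0$ and $z_m=1$, the opponent's leaders are $m-1$ and $m+3$, and $m+2$ is not a leader.

If there are two leaders in all, they form a tie because $W\notin\Omega$, and (A) holds. If there are three, let $m$ be the one that is the only leader of its owner. Two of the payoffs $e_m,0,-f_m$ must then coincide, which gives (B). If there are four and (A) fails, the two remaining actions can be written as $m+1,m+2$. Then $P_{m-1}=P_{m+3}$ reads $e_{m+4}z_{m+4}=-f_mz_m$, which again gives (B).

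Consider the function

$$U=\max_{k\text{ even}}(-a_kW_k)+\max_{k\text{ odd}}(-a_kW_k),$$

which is comparable to $|W|$. Almost everywhere, $\dot U$ is the sum of

$$a_k\,(a_{k-1}z_{k-1}-e_{k+1}z_{k+1}-f_{k+3}z_{k+3})\tag{14}$$

over one maximizing index $k$ of each parity. In cases (A) and (B), a maximizing index has $W_k<0$, so $k+2$ is not a leader.

In case (A), $k-1$ is then not a leader either, and both terms (14) are non-positive. If there are four leaders, $P_k=P_{k+4}$ reads $a_{k+3}z_{k+3}=f_{k+1}z_{k+1}$. This forces $z_{k+1}>0$, so $\dot U<0$.

In case (B), one maximizing index is $m-1$, and its term is $-a_{m-1}a_m$. The other is $m$ or $m+2$, and its term is at most $a_ma_{m-1}z_{m-1}$, since $z_{m+1}=0$. So $\dot U\le0$, with equality only if $z_{m-1}=1$. In that event $P_m>P_{m+4}$, so $m$ is the only leader of its owner.

Thus $U$ is non-increasing. Suppose that its limit is positive. By lemma 2.1, a limit of time translates of $W$ is a play that avoids $\Omega$ and has $U$ constant and positive. For this play, at almost every time, one of the following holds.

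- (A′) The leaders are exactly $m,m+3$, for some $m$.
- (B′) The leaders are exactly $m,m-1,m+3$, for some $m$, with $f_m=0$ and $z_{m-1}=1$.

Suppose that (B′) occurs. While $m$ remains the only leader of its owner, the actions $m-1$ and $m+3$ stay level, and $m+1$ gains on them at rate $e_m$. Until it catches up, (B′) continues to hold almost everywhere, so the gaps $g_{m\pm2}$ increase. Hence $m$ is still the only leader of its owner when $m+1$ catches up, and for a short time afterwards. The play then enters $O_m$, a contradiction.

So (A′) holds almost everywhere. But then $\dot h\le-2\min_m e_m$ almost everywhere on $[0,\infty)$, which is impossible. $\square$

### 4.2 Trajectories near the boundary

**Proposition 4.3.** *Every $G\in\mathcal S$ has a neighbourhood for which there are constants $s_0,T,c>0$ and a set $\mathcal T\subset E$ with the following properties. For every game in the neighbourhood and every solution $w$ of (2):*

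*(a) if $w(0)\in\mathcal T$, then $h(w(t))\ge ct$ for $t\ge0$, and the $\omega$-limit set is $C_0$;*

*(b) if $h(w(0))=s\ge s_0$, then within time $Ts$ the solution either meets $\mathcal T$ or reaches $h<s/2$.*

*Proof.* Let $\mathcal N$ be a compact neighbourhood of $W^\circ$ in $O_0\cap\{h=1\}$. We claim that there are $s_0$, $T$, a neighbourhood of $G$ and a compact set $\Omega'\subset\Omega$ with the following property. If $h(w(0))=s\ge s_0$ and $W(t)=w(st)/s$, then:

1. at some time $t\le T$, either $h(W)<1/2$, or $h(W)>2$ and $W/h(W)\in\mathcal N$;
2. if $W(0)\in\mathcal N$, the second alternative holds at a time $t\le T$ with $W([0,t])\subset\Omega'$.

Suppose not. Take counterexamples with $s_0=T=n$, with neighbourhoods shrinking to $G$, and with increasing compact sets whose interiors exhaust $\Omega$. By lemma 2.1, a subsequence converges to a play of $G$.

By lemmas 4.1 and 4.2, this play satisfies one of the alternatives at a finite time, with $\mathcal N$ replaced by its interior. If it starts in $\mathcal N$, it satisfies the second and stays in $\Omega$. These conditions are open, so they hold for large $n$. This contradiction proves the claim.

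Put $\mathcal T=\{w:\ h(w)\ge s_0,\ w/h(w)\in\mathcal N\}$. Then (b) is item 1.

For (a), apply item 2 repeatedly. The successive sizes $s_1,s_2,\dots$ at least double. Step $j$ lasts at most $Ts_j$, and during it $w\in s_j\Omega'$. The steps exhaust $[0,\infty)$ because the vector field is bounded. During step $j$ we have $t\le2Ts_j$ and $h\ge s_j\min_{\Omega'}h$, which gives $h\ge ct$.

The function $\max_m\min(g_{m+2},g_{m+3},g_{m+4})$ is positive on $\Omega'$, so it tends to infinity along the solution. Hence $z(t)$ approaches $C_0$, and its $\omega$-limit set contains a node $\{m,m+1\}$. The solution cannot stay near this node, because $z_{m+2}$ grows exponentially there. It therefore leaves a small neighbourhood of the node infinitely often, necessarily along the outgoing edge of $C_0$. So the $\omega$-limit set contains that edge and the next node. By induction it is all of $C_0$. $\square$

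### 4.3 Global convergence

**Theorem 4.4.** *There is an open set $\mathcal U\subset\mathbb R^{12}$ containing $\mathcal S$ such that every game in $\mathcal U$ has a hyperbolic interior equilibrium $z^*$, with two-dimensional stable and unstable manifolds, and:*

*(i) $\{z^*\}$ is the only non-empty compact invariant subset of the interior of $\Delta$;*

*(ii) every interior trajectory off the stable manifold of $z^*$ has $\omega$-limit set $C_0$;*

*(iii) every interior trajectory off the unstable manifold of $z^*$ tends to $\partial\Delta$ as $t\to-\infty$.*

*In particular, $C_0$ attracts Lebesgue almost every point of $\Delta$.*

*Proof.* It is enough to work near a given $G\in\mathcal S$. Take a bounded neighbourhood as in proposition 4.3, and let $C$ bound $|\dot h|$ for all games in it. Property (b) has the following consequence.

$(*)$ Let $s\ge s_0$. An excursion above the level $h=s$ lasts at most $Ts$, and so stays below $(1+CT)s$, unless the solution meets $\mathcal T$ within time $Ts$ of the start of the excursion.

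Suppose that a solution avoids $\mathcal T$ for all $t\ge0$. By repeated use of (b), it reaches $\{h\le s_0\}$ within time $2Th(w(0))$. By $(*)$, it then remains in the compact set $\mathcal B=\{h\le(1+CT)s_0\}$, which does not depend on the game.

(i) A compact invariant set avoids $\mathcal T$, by (a). Applying the previous paragraph from the distant past, we see that the set lies in $\mathcal B$.

Now let $G_n\to G$, and take points whose whole trajectories for $G_n$ lie in $\mathcal B$. Any limit of these points has its whole trajectory for $G$ in $\mathcal B$. By theorem 3.5, it is the equilibrium of $G$. So, for games close enough to $G$, all compact invariant sets lie in any prescribed neighbourhood of that equilibrium.

The equilibrium is hyperbolic, by proposition 3.1. It therefore has a fixed neighbourhood in which, for all nearby games, the only whole trajectory is its continuation $z^*$. The continuation is hyperbolic with the same dimensions.

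(ii) If the trajectory meets $\mathcal T$, apply (a). Otherwise it is bounded for $t\ge0$, and by (i) it converges to $z^*$.

(iii) By (a), the trajectory avoids $\mathcal T$ for $t<-h(w(0))/c$. If $h$ does not tend to infinity as $t\to-\infty$, then $(*)$ shows that $h$ is bounded for $t\le0$. By (i), the $\alpha$-limit set is then $\{z^*\}$. $\square$

**Corollary 4.5.** *There is $\epsilon_0>0$ such that the following holds for every interior trajectory of the RSP game off the two-dimensional stable manifold of the Nash equilibrium.*

- *If $\epsilon_x,\epsilon_y\in(-1,-1+\epsilon_0)$, its $\omega$-limit set is $C_0$.*
- *If $\epsilon_x,\epsilon_y\in(1-\epsilon_0,1)$, it tends to $\partial\Delta$.*

*Proof.* The game with $\epsilon_x=\epsilon_y=-1$ belongs to $\mathcal S$, which gives the first statement. The substitution $z_m(t)\mapsto z_{-m}(-t)$ takes solutions for $(\epsilon_x,\epsilon_y)$ to solutions for $(-\epsilon_x,-\epsilon_y)$. So the second statement follows from theorem 4.4(iii). $\square$

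**Remark:** In the first case every node of $C_0$ has an unstable direction leading to a tie. Even so, from almost every initial condition the probability of a tie tends to zero. The sum of the two payoffs then tends to $0$, which exceeds its equilibrium value $(\epsilon_x+\epsilon_y)/3$.

## 5 Persistent chaos in the RSP game

We now take the RSP game with small $\epsilon_x,\epsilon_y$, and put $\delta=\epsilon_x+\epsilon_y$. Let $H=-\sum_m\log z_m$, and let $\pi=z_0z_3+z_2z_5+z_4z_1$ be the probability of a tie. From (1),

$$\dot H=\delta\,(3\pi-1).\tag{15}$$

So the frequency of ties decides whether a trajectory moves towards the boundary or away from it. We find two passages that can be combined freely and that move $H$ in opposite directions.

### 5.1 Two passages

Consider the plays of the game $\epsilon_x=\epsilon_y=0$. At the node $\{m,m+1\}$, the gaps of $m+2,\dots,m+5$ change at rates $-2,1,-1,2$. At the tie $\{m,m+3\}$, the gaps of $m+1,m+4$ decrease at rate $1$, and those of $m+2,m+5$ increase at rate $1$. In both cases $h$ is constant.

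Let $\Xi_m$ be the set where the leaders are exactly $m,m+1,m+3$. On it put $\xi=g_{m+4}/h$ and $\eta=g_{m+2}/h$. By symmetry we may compute with $m=0$ and $h=1$, starting from

$$(g_0,\dots,g_5)=(0,\ 0,\ \eta,\ 0,\ \xi,\ 1-\xi-\eta).$$

Write $\tau=\xi-\eta/4$ and $\nu=1-\eta/2-5\tau/2$. Table 1 describes a *long* passage, ending in $\Xi_4$, and a *short* one, ending in $\Xi_1$. Each takes place, and is simple, when all its entries not written as $0$ are positive.

| passage | node | time spent | gaps on leaving |
|---|---|---|---|
| long | $\{0,1\}$ | $\eta/2$ | $(0,\ 0,\ 0,\ \eta/2,\ \xi-\eta/2,\ 1-\xi)$ |
| | $\{1,2\}$ | $\eta/4$ | $(\eta/2,\ 0,\ 0,\ 0,\ \tau,\ 1-\xi-\eta/4)$ |
| | $\{2,3\}$ | $\tau/2$ | $((\eta-\tau)/2,\ \tau,\ 0,\ 0,\ 0,\ \nu+2\tau)$ |
| | $\{3,4\}$ | $\tau$ | $((\eta+\tau)/2,\ 0,\ 2\tau,\ 0,\ 0,\ \nu)$ |
| | $\{1,4\}$ | $\nu$ | $(1-2\tau,\ 0,\ 2\tau-\nu,\ \nu,\ 0,\ 0)$ |
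| short | $\{0,1\}$ | $\xi$ | $(0,\ 0,\ \eta-2\xi,\ \xi,\ 0,\ 1+\xi-\eta)$ |
| | $\{1,4\}$ | $\eta-2\xi$ | $(\eta-2\xi,\ 0,\ 0,\ \eta-\xi,\ 0,\ 1+3\xi-2\eta)$ |

Table 1: Two passages from $\Xi_0$.

Let $\mathsf b$ be a long passage, and let $\mathsf a$ be a long passage followed by a short one. For each, let $(\xi',\eta')$ be the final coordinates. Let $\chi$ be twice the time spent at ties minus the time spent at other nodes, that is, the integral of $3\pi-1$. The table gives

$$\begin{aligned}
\mathsf b:&\quad \xi'=\tfrac92\xi-\tfrac58\eta-1,&\eta'&=1-2\xi+\tfrac12\eta,&\chi&=2-\tfrac{13}2\xi-\tfrac18\eta,\\
\mathsf a:&\quad \xi'=\tfrac{35}2\xi-\tfrac{23}8\eta-4,&\eta'&=2-\tfrac{13}2\xi+\tfrac98\eta,&\chi&=9-33\xi+4\eta.
\end{aligned}\tag{16}$$

Let $I=[0.30,0.40]$ and $J=[0.38,0.55]$. Solving (16) for $\xi$ and $\eta'$, with $\xi'\in I$ and $\eta\in J$, we find

$$\begin{aligned}
\mathsf b:&\quad \xi=\frac{8+8\xi'+5\eta}{36}\in(0.341,\,0.388),&\eta'&=\frac{5-4\xi'+2\eta}{9}\in(0.462,\,0.545),\\
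\mathsf a:&\quad \xi=\frac{32+8\xi'+23\eta}{140}\in(0.308,\,0.342),&\eta'&=\frac{18-13\xi'+2\eta}{35}\in(0.387,\,0.435).
\end{aligned}\tag{17}$$

For each letter, call the set of these points $(\xi,\eta)$ its *strip*.

Both passages are simple on their strips. Indeed, on all of $I\times J$ we have

$$\xi+\eta<1,\qquad \tfrac12\eta<\xi<\tfrac54\eta,\qquad \nu=1-\tfrac52\xi+\tfrac18\eta>0,\qquad 2\tau-\nu=\tfrac92\xi-\tfrac58\eta-1>0,$$

and these inequalities make the entries of the long passage positive. The short passage in $\mathsf a$ requires in addition that $\xi'>0$ and $1-\xi'-\eta'>0$. Both hold because $(\xi',\eta')\in I\times J$.

Finally, on the respective strips,

$$\chi_{\mathsf b}<-0.2,\qquad\qquad \chi_{\mathsf a}=\frac{204-264\xi'-199\eta}{140}>0.07\quad\text{if }\eta\le0.44.\tag{18}$$

### 5.2 Steering the trajectories

On the part of $\Xi_m$ with $(\xi,\eta)$ near $I\times J$, we have $H=h+3\log2$, up to an error that is exponentially small in $h$ together with its derivatives. So for large $h$ we may use $\xi$, $\eta$ and $\zeta=\log H$ as coordinates.

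An *admissible curve* is a $C^1$ graph $\xi\mapsto(\eta(\xi),\zeta(\xi))$ over $I$, in some $\Xi_m$, with $\eta\in J$ and with both slopes at most $1$ in absolute value. On such a curve $\zeta$ varies by at most $0.1$.

**Lemma 5.1.** *There are $\epsilon_1,\zeta_0,C>0$ such that the following holds when $|\epsilon_x|,|\epsilon_y|<\epsilon_1$ and $\delta\ne0$. For each of the letters $\mathsf a,\mathsf b$, every admissible curve with $\zeta\ge\zeta_0$ has a closed subarc that the flow of (1) carries, along that passage, onto an admissible curve. On the subarc $|\zeta'-\zeta|\le C|\delta|$. Moreover:*

- *for $\mathsf b$, we have $(\zeta'-\zeta)/\delta\le-1/20$;*
- *for $\mathsf a$, we have $(\zeta'-\zeta)/\delta\ge1/20$, provided the initial curve was itself produced by $\mathsf a$.*

*Proof.* Apply lemma 2.2 on compact neighbourhoods of the two strips, in each of the six sections, rescaling by the value of $h$ at the initial point. As $\epsilon_1\to0$ and $\zeta_0\to\infty$, the transition maps converge in $C^1$ to the maps given by (16) and $\zeta'=\zeta$. The convergence is uniform for $\zeta\ge\zeta_0$.

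Consider these limit maps along an admissible curve. For $\mathsf b$ we have $d\xi'/d\xi\ge31/8$ and $|d\eta'/d\xi|\le5/2$. For $\mathsf a$ we have $d\xi'/d\xi\ge117/8$ and $|d\eta'/d\xi|\le61/8$. So both slopes of the image are at most $2/3$ in absolute value.

By (17), the range of $\xi'$ contains $I$ in its interior, and $\eta'$ is interior to $J$ when $\xi'\in I$. All these statements hold with uniform margins, so they persist for the true maps. For the same reason, a curve produced by $\mathsf a$ has $\eta<0.44$.

Integrating (15) along the passage gives $H'-H=\delta h\,(\chi+o(1))$. Hence $\zeta'-\zeta=\delta(\chi+o(1))$, where $o(1)$ tends to zero uniformly as $\epsilon_1\to0$ and $\zeta_0\to\infty$. The remaining claims follow from (18). $\square$

**Theorem 5.2.** *There is $\epsilon_1>0$ such that, if $|\epsilon_x|,|\epsilon_y|<\epsilon_1$ and $\epsilon_x+\epsilon_y\ne0$, every neighbourhood of $\Sigma$ contains:*

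*(i) a compact invariant subset of the interior of $\Delta$ with positive topological entropy;*

*(ii) a forward trajectory whose $\omega$-limit set meets both $\Sigma$ and the interior of $\Delta$;*

*(iii) an interior forward trajectory that converges to $\Sigma$ and has a tie in its $\omega$-limit set.*

*Proof.* Fix $k$ with $(k-2)/20\ge2C+1$. Then reduce $\epsilon_1$ so that $Ck|\delta|\le1$. Consider the *blocks* $\mathsf c\,\mathsf a^{k-1}$ and $\mathsf c\,\mathsf b^{k-1}$, where the first letter $\mathsf c$ is arbitrary.

By lemma 5.1, one of these two kinds of block raises $\zeta$ by at least $|\delta|$, and the other lowers it by at least $|\delta|$. Which is which depends on the sign of $\delta$. At the sections crossed during a block, $\zeta$ differs from its initial value by at most $1$.

Starting from an admissible curve, we can apply any sequence of blocks that keeps $\zeta\ge\zeta_0$. This gives nested closed subarcs of the initial curve, and hence a trajectory that follows the whole sequence.

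Fix $\zeta_*\ge\zeta_0+3$ and start from a curve with $\zeta\equiv\zeta_*$. All the sequences below keep $\zeta\ge\zeta_*-2$. Along the passages, three gaps are always at least a fixed multiple of $h$. So, if $\zeta_*$ is large, the trajectories remain as close as we wish to the edges that they follow.

(i) Use a lowering block when $\min\zeta\ge\zeta_*$ on the current curve, and a raising block otherwise. By induction, $\zeta_*-1\le\zeta\le\zeta_*+1.1$ at the end of every block. So all the resulting forward trajectories lie in one compact subset of the interior, and the duration of a block is bounded by some $T_*$.

The first letter of each block is free. The $2^n$ choices for the first $n$ blocks give different sequences of nodes. Each trajectory passes close to its nodes in order and stays close to the edges between them. Hence two trajectories with different sequences are a fixed distance apart at some time before $(n+1)T_*$.

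The flow thus has entropy at least $(\log2)/T_*$ on the closure of the union of these trajectories. The maximal invariant subset of this compact forward invariant set has the same entropy.

(ii) For $n=1,2,\dots$, use raising blocks until $\min\zeta\ge\zeta_*+n$, and then lowering blocks until $\min\zeta<\zeta_*$. Each phase ends after finitely many blocks. The trajectory comes arbitrarily close to $\Sigma$, and it returns infinitely often to the compact set $\{\log H\le\zeta_*+1\}$.

(iii) Use only raising blocks. Then $\zeta\to\infty$, and every passage visits a tie. $\square$

## 6 Concluding remarks

When a tie is no better than a loss, or only slightly better, the long run is completely described. Apart from a surface of initial conditions leading to the Nash equilibrium, players who start from mixed strategies of full support end up taking turns in winning. No symmetry is required. The class $\mathcal S$ is also unchanged if the two players learn at different rates.

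The sign of $\epsilon_x+\epsilon_y$ decides the local stability of $C_0$, but it does not decide the global picture. By theorem 5.2, conclusions (i) and (ii) of theorem 4.4 both fail for small rewards with negative sum.

The constants $\epsilon_0$ and $\epsilon_1$ come from compactness arguments and are not explicit. We have not located the transition between the two regimes, nor determined the behaviour of Lebesgue-typical trajectories in the second. Proposition 3.4 uses the fact that each player's state space is a plane, so games with more than three actions would need a different construction.

## References

[1] M.A.D. Aguiar and S.B.S.D. Castro (2010) Chaotic switching in a two-person game. *Physica D* **239**, 1598–1609. Preprint title: Chaotic and deterministic switching in a two-person game.

[2] H.N. Alishah, P. Duarte and T. Peixe (2020) Asymptotic Poincaré maps along the edges of polytopes. *Nonlinearity* **33**, 469–510.

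[3] O. Biggar and C. Papadimitriou (2026) Computing stable limit cycles of learning in games. arXiv:2602.11315.

[4] C. Bonatti and L.J. Díaz (1996) Persistent nonhyperbolic transitive diffeomorphisms. *Annals of Mathematics* **143**, 357–396.

[5] L. Garrido-da-Silva and S.B.S.D. Castro (2020) Cyclic dominance in a two-person rock–scissors–paper game. *International Journal of Game Theory* **49**, 885–912.

[6] A. Gaunersdorfer and J. Hofbauer (1995) Fictitious play, Shapley polygons, and the replicator equation. *Games and Economic Behavior* **11**, 279–303.

[7] J. Hofbauer (1996) Evolutionary dynamics for bimatrix games: a Hamiltonian system? *Journal of Mathematical Biology* **34**, 675–688.

[8] J. Hofbauer, J. Mallet-Paret and H.L. Smith (1991) Stable periodic solutions for the hypercycle system. *Journal of Dynamics and Differential Equations* **3**, 423–436.

[9] J. Hofbauer and K. Sigmund (1998) *Evolutionary Games and Population Dynamics*, Cambridge University Press.

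[10] J. Hofbauer, S. Sorin and Y. Viossat (2009) Time average replicator and best-reply dynamics. *Mathematics of Operations Research* **34**, 263–269.

[11] R. Kleinberg, K. Ligett, G. Piliouras and É. Tardos (2011) Beyond the Nash equilibrium barrier. In: *Innovations in Computer Science*, 125–140.

[12] J. Mallet-Paret and H.L. Smith (1990) The Poincaré–Bendixson theorem for monotone cyclic feedback systems. *Journal of Dynamics and Differential Equations* **2**, 367–421.

[13] C. Olszowiec (2016) Complex behaviour in cyclic competition bimatrix games. arXiv:1605.00431.

[14] Y. Sato, E. Akiyama and J.P. Crutchfield (2005) Stability and diversity in collective adaptation. *Physica D* **210**, 21–57.

[15] Y. Sato, E. Akiyama and J.D. Farmer (2002) Chaos in learning a simple two-person game. *Proceedings of the National Academy of Sciences USA* **99**, 4748–4751.

[16] L.S. Shapley (1964) Some topics in two-person games. In: *Advances in Game Theory*, Princeton University Press, 1–28.

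[17] S. van Strien and C. Sparrow (2011) Fictitious play in $3\times3$ games: chaos and dithering behaviour. *Games and Economic Behavior* **73**, 262–286.
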